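\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\fF}{\mathfrak F}
\newcommand{\fM}{\mathfrak M}
\newcommand{\bL}{\mathbb L}
\newcommand{\sft}{\mathsf t}
\newcommand{\sfb}{\mathsf b}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Deep learning of point processes at high frequency:\\ the effective sample size of a covariate path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}\quad
A point process is observed over $T$ periods, with about $n$ events in each. Its intensity is an unobserved baseline times an unknown function of a covariate process. We prove an oracle inequality, for arbitrary model classes and all $n$ and $T$, in which the sample size is the smaller of $nT$ and a number $M_T$ determined by the roughness of the covariates. For a $d$-dimensional diffusion, $M_T=T^{d/(d-2)}$ if $d\ge3$, and $M_T$ grows faster than every power of $T$ if $d\le2$. For $d\ge3$ the remainder is sharp, logarithm included, and the minimax rate over a H\"older ball is $(nT)^{-2\beta/(2\beta+d)}+T^{-2\beta/(d-2)}$. We also find the minimax rate for Lipschitz compositions, which depends on the ambient dimension. A graded ReLU network attains it up to logarithms, while an ordinary sparse network of the same size can be inconsistent. In the marked ratio model, the guarantees for two-step and one-step estimation differ by a power of $T$.

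\section{Point process with covariates in the high-frequency regime}

Let $(\Omega,\cF,(\cF_t)_{t\ge0},P)$ be a stochastic basis with the usual conditions. Let $N=(N^i)_{i\in\mathbb I}$ be a finite family of counting processes without common jumps, with intensity
\begin{equation}\label{model}
n\,\lambda_0(t)\,\lambda^*(X_t).
\end{equation}
The covariate process $X$ and the scalar baseline $\lambda_0\ge0$ are predictable, and $\lambda^*=(\lambda^{*i})_{i\in\mathbb I}$ is bounded and measurable. The baseline may be random and unobserved. Time is measured in periods, for example trading days, and $n\ge1$ is the order of the number of events per period. We observe $(X,N)$ on $[0,T]$ for an integer $T\ge2$, and we wish to predict the events of a new period. No relation between $n$ and $T$ is imposed.

Muni Toke and Yoshida \cite{MY1,MY2} introduced the ratio and marked ratio models, which remove $\lambda_0$ from the analysis of a limit order book. Gyotoku, Muni Toke and Yoshida \cite{GMY} combined these models with deep learning. For bounded intensities and geometrically mixing covariates, they proved an oracle inequality with remainder $T^{-1}(\log T)^2\log\mathcal N$, where $\mathcal N$ is a covering number of the model. They then derived the rates of Schmidt-Hieber \cite{SH} with sample size $T$. Their data, however, consist of more than $1{,}750{,}000$ orders on $22$ days, and their networks have tens of thousands of weights. A remainder of order $\log\mathcal N/T$ gives no information when the model has more parameters than there are periods, however many events each period contains.

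This raises the question of whether the sample size of high-frequency data is $T$ or $nT$. In general it is neither. The events determine $\lambda^*$ along the observed path of $X$, whereas prediction requires its values off the path. We show that, for this purpose, a diffusion path of length $T$ in dimension $d\ge3$ is worth $T^{d/(d-2)}$ independent points, up to a logarithm. This holds for every class of bounded measurable functions. The theorem needs neither stationarity nor the Markov property, and it also covers rough covariates.

Other work on covariate-driven intensities lets the number of replicates or the observation window grow; see Yara and Terada \cite{YT} and Giordano et al.\ \cite{GKR}. Large intensities on a fixed horizon were studied by Ogihara and Yoshida \cite{OY} for parametric models and by Deschatre \cite{De} for a scalar covariate. Gloter and Yoshida \cite{GY} treat deep learning of diffusion coefficients. Ziemann and Tu \cite{ZT} and Ziemann et al.\ \cite{ZTPM} remove the mixing time from the leading term of the regression risk, after a burn-in that grows with the mixing time and the complexity of the model. Like them, we combine a martingale bound with a one-sided comparison of norms. Our comparison remains valid when the entropy of the model far exceeds the number of mixing times.

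The length $T^{-1/(d-2)}$ and its planar counterpart $e^{-c\sqrt T}$ are known from cover times (Dembo et al.\ \cite{DPR,DPRZ}). The first also appears in the Wasserstein convergence of occupation measures (Wang and Zhu \cite{WZ}, Divol et al.\ \cite{DGNT}). Those results concern balls or regular test functions. Rates with one term for noise and one for the design occur in Cai and Yuan \cite{CY} and DeVore et al.\ \cite{DV}. Our main tool is an integral of conditional densities over a short lag. It is related to the soft local times of Popov and Teixeira \cite{PT} and to the use of bounded conditional densities by Block et al.\ \cite{BRS}. Its second moment is computed as in the theory of local times (Berman \cite{Be}).

Section \ref{s2} states the oracle inequality, its sharpness and the H\"older minimax rate. Section \ref{s3} deals with deep networks, and Section \ref{s4} with the marked ratio model. The oracle inequality is proved in Section \ref{s5}, and the other results of Sections \ref{s2} and \ref{s3} in Section \ref{s6}. Throughout, $c$ and $C$ are positive constants independent of $n$ and $T$, and $\nu=nT$.

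\section{Rate of convergence of the prediction error}\label{s2}

Estimation takes place on a measurable subset $\X$ of the state space of $X$, which carries a probability measure $\mu$. Fix $F\ge1$ and let $\mathbb A$ be the set of measurable maps $f:\X\to[-F,F]^m$. We write $|\cdot|$ for the maximum norm. Given Lipschitz maps $a:[-F,F]^m\to\R^{\mathbb I}$ and $b:[-F,F]^m\to\R$, the contrast function is
\[
\Psi_T(f)=-\int_0^T1_\X(X_t)\,a(f(X_t))\cdot dN_t+n\int_0^T1_\X(X_t)\,b(f(X_t))\lambda_0(t)\,dt .
\]
For the target $f^*\in\mathbb A$, put $U_f=-\lambda^*\cdot\{a(f)-a(f^*)\}+b(f)-b(f^*)$. As in \cite{GMY}, we assume the compatibility condition
\begin{equation}\label{comp}
C_*^{-1}|f-f^*|^2\le U_f\le C_*|f-f^*|^2\quad\text{on }\X\qquad(f\in\mathbb A).
\end{equation}

\begin{example}[Likelihood]
If $\lambda_0$ is known and $\lambda^{*i}=\exp f^*_i$ on $\X$, take $a(v)=v$ and $b(v)=\sum_ie^{v_i}$. Then (\ref{comp}) holds by Taylor's formula.
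\end{example}

\begin{example}[Ratio model]\label{ratio}
Let $\mathbb I=\{0,\dots,m\}$, $b=0$ and $a_i(v)=v_i-\log\sum_je^{v_j}$, with $v_0=0$. Suppose that $\lambda^{*i}=\Lambda\exp a_i(f^*)$ on $\X$, where the unknown function $\Lambda$ lies between two positive constants. Then (\ref{comp}) holds because $\log\sum_je^{v_j}$ is strongly convex on $[-F,F]^m$. The contrast involves neither $\lambda_0$ nor $\Lambda$, and it uses $X$ only at the event times.
\end{example}

Fix $\kappa\ge0$ and $\gamma,\vartheta\in(0,1/2]$, and let $J_j=(j-\vartheta,j]$. We impose three conditions.
\begin{description}
\item[{[A1]}] For $0\le s<t\le s+1$, the conditional law of $X_t$ given $\cF_s$, restricted to $\X$, has a $\mu$-density $\pi_{s,t}$ with
\[
\pi_{s,t}(y)\le\gamma^{-1}(t-s)^{-\kappa}.
\]
The densities are jointly measurable, and progressively measurable in $s$.
\item[{[A2]}] There are events $G_j\in\cF_{j-1}$ on which $\int_{J_j}\pi_{j-1,t}(y)\,dt\ge\gamma$ for all $y\in\X$, and for all $T$,
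\[
P\Big[\sum_{j\le T}1_{G_j}<\gamma T\Big]\le\gamma^{-1}e^{-\gamma T}.
\]
\item[{[A3]}] $\lambda_0\ge\gamma$ on every $J_j$, and $E\int_0^T\lambda_0(t)\,dt\le\gamma^{-1}T$.
\end{description}
Condition [A1] describes how quickly $X$ spreads out. Condition [A2] says that all of $\X$ is accessible in a positive fraction of the periods. The baseline $1+\cos2\pi t$ used in \cite{GMY} satisfies [A3] with $\vartheta=1/4$. Both $X$ and $\lambda_0$ may depend on $n$ and on the past of $N$, provided the constants do not.

\begin{example}[Markov covariates]
Let $X$ be an $(\cF_t)$-Markov process on $\X$ whose transition density is at most $Ct^{-\kappa}$ for $t\le1$ and at least $c$ for $t\in[1/2,1]$. Then [A1] and [A2] hold with $G_j=\Omega$. A uniformly elliptic diffusion with smooth coefficients on the $d$-dimensional torus has $\kappa=d/2$. An irreducible chain on a finite set has $\kappa=0$. The exponents of independent components add.
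\end{example}

\begin{example}[Gaussian covariates]\label{gauss}
Let $\X=[0,1]^d$ with Lebesgue measure, and
\[
X^i_t=\int_{-\infty}^t\mathsf k_i(t-s)\,dW^i_s,\qquad \mathsf k_i(s)=\sigma_is^{H_i-1/2}e^{-\theta_is},\qquad\sigma_i,\theta_i,H_i>0 .
\]
Here $W$ is a two-sided Brownian motion in $\R^d$, adapted, with increments after $t$ independent of $\cF_t$. Then [A1] and [A2] hold with $\kappa=\sum_iH_i$; see Section \ref{verif}. If all $H_i=1/2$, then $X$ is the stationary Ornstein--Uhlenbeck (OU) process of the type simulated in \cite{GMY}. Values $H_i<1/2$ give rough, non-Markovian covariates.
\end{example}

Let $\fF\subset\mathbb A$ be separable for the uniform norm. The risk of an estimator $\wh f$ with values in $\fF$ is
\[
R_T=E\int_\X|\wh f-f^*|^2\,d\mu .
\]
If $(X,\lambda_0)$ is periodically stationary and $\lambda_0$ is bounded, then [A1]--[A3] make the measure $E\int_0^11_{\{X_t\in\cdot\}}\lambda_0(t)dt$ comparable to $\mu$ on $\X$. In that case $R_T$ is comparable to the prediction error of \cite{GMY} on an independent copy of the data, divided by $n$. The optimization and approximation errors are
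\[
\Delta_T=\nu^{-1}E\Big[\Psi_T(\wh f)-\inf_{f\in\fF}\Psi_T(f)\Big],\qquad
\mathcal A_T=\nu^{-1}\inf_{f\in\fF}E\big[\Psi_T(f)-\Psi_T(f^*)\big].
\]
By (\ref{comp}) and [A3], $\mathcal A_T\le C\inf_{\fF}\|f-f^*\|_\infty^2$. Let $\cH(u)=1+\log\mathcal N(u)$, where $\mathcal N(u)$ is the least number of uniform balls of radius $u$, with centers in $\mathbb A$, that cover $\fF$.

For a constant $c_0>0$ and $z\ge1$, define
\[
\begin{array}{lll}
M_T=T^{\kappa/(\kappa-1)},&\rho_T(z)=1\wedge\dfrac z{M_T}\Big(1+\log_+\dfrac{M_T}z\Big)^{1/(\kappa-1)}&\text{if }\kappa>1,\\[3mm]
M_T=e^{c_0\sqrt T},&\rho_T(z)=1\wedge(z/M_T)&\text{if }\kappa=1,\\[1mm]
M_T=e^{c_0T},&\rho_T(z)=1/M_T&\text{if }\kappa<1 .
\end{array}
\]
The function $\rho_T$ is nondecreasing. With $\iota=1/(\kappa-1)$ for $\kappa>1$ and $\iota=0$ otherwise,
\begin{equation}\label{rho}
\rho_T(z)\le zM_T^{-1}(\log eM_T)^\iota .
\end{equation}

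\begin{theorem}\label{main}
Assume (\ref{comp}) and {\rm[A1]--[A3]}. There are constants $c_0$ and $C$ such that, for every $\fF$, every estimator with values in $\fF$, and all $n\ge1$, $T\ge2$ and $\delta\in(0,1]$,
\begin{equation}\label{oracle}
R_T\le C\bigg[\Delta_T+\mathcal A_T+\frac{\cH(\delta)}{nT}+\delta+\int_\delta^Fu\,\rho_T\big(\cH(u)\big)\,du\bigg].
\end{equation}
The constants depend only on $\gamma$, $\kappa$, $F$, $C_*$, $\#\mathbb I$, $\|\lambda^*\|_\infty$ and the Lipschitz constants of $a$ and $b$.
\end{theorem}

The integral is at most $F^2\rho_T(\cH(\delta))$. Up to a logarithm, the stochastic error is therefore at most $\cH(\delta)/\min\{nT,M_T\}$. The number $M_T$ is always of larger order than $T$. When $\kappa<1$, the cost of leaving the path is exponentially small, whatever the model.

For lower bounds we use the following design.
\begin{description}
\item[{[B]}] $X$ is as in Example \ref{gauss} with $H_1=\dots=H_d=H\in(0,1)$, so that $\kappa=dH$.
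\end{description}
The OU process is the case $H=1/2$. The next theorem shows that $\rho_T$ cannot be improved for it.

\begin{theorem}\label{sharp}
In the setting of Theorem \ref{main}, let $X$ be the OU process with $d\ge3$, and let $f^*=0$. There are $c,C>0$ with the following property. If $T\ge C$ and $C\log T\le z\le cM_T$, then there are a finite class $\fF\ni f^*$ with $1+\log\#\fF\le z$ and an estimator in $\fF$ such that, for all $n$,
\[
\Delta_T\le\frac{Cz}{nT},\qquad R_T\ge c\,\rho_T(z).
\]
\end{theorem}

Let $C^\beta(K)$ be the H\"older ball of radius $K$ on a unit cube, with the norm used in \cite{SH,GMY}. For a class $\cG$ of scalar functions bounded by $K$, we write $f^*\in\cG$ if every component of $f^*$ lies in $\cG$, and we take $F\ge K+1$. Under [B], let
\[
\fM(\cG)=\inf_{\wh f}\sup_{f^*\in\cG}R_T
\]
be the minimax risk in the following version of Example \ref{ratio}: $\Lambda=1$, the baseline is known, deterministic and satisfies [A3], $\lambda^*$ is fixed outside $\X$, and $N$ is Poisson given $X$. The infimum is over all functions of $(X_t,N_t)_{t\le T}$. Our upper bounds on $\fM$ hold, with the corresponding $M_T$, in the general setting of Theorem \ref{main} with $\X=[0,1]^d$ and Lebesgue measure.

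\begin{theorem}\label{holder}
Assume {\rm[B]} and let $\beta,K>0$.
\begin{description}
\item[(i)] If $dH>1$, then
\[
\fM(C^\beta(K))\asymp(nT)^{-\frac{2\beta}{2\beta+d}}+M_T^{-2\beta/d}=(nT)^{-\frac{2\beta}{2\beta+d}}+T^{-\frac{2\beta}{d-1/H}} .
\]
\item[(ii)] For the OU process with $d\in\{1,2\}$,
\[
c\Big\{(nT)^{-\frac{2\beta}{2\beta+d}}+e^{-CT^{1/d}}\Big\}\le\fM(C^\beta(K))\le C\Big\{(nT)^{-\frac{2\beta}{2\beta+d}}+e^{-cT^{1/d}}\Big\}.
\]
\end{description}
\end{theorem}

For OU covariates with $d\ge3$, each event thus counts as an independent observation until $n\asymp T^{(2\beta+2)/(d-2)}$. Beyond that point, further events do not improve the rate.

\section{Application to deep networks}\label{s3}

Let $\X=[0,1]^d$ with Lebesgue measure. Following \cite{SH}, let $\cG$ consist of the compositions $g_q\circ\dots\circ g_0$, where $g_i:[0,1]^{d_i}\to[0,1]^{d_{i+1}}$ for $i<q$, $d_0=d$, and $g_q$ is real-valued. Each component of $g_i$ depends on at most $t_i$ variables and belongs to $C^{\beta_i}(K)$. Put
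\[
p=\max_i\frac{t_i}{\beta_i\prod_{j>i}(\beta_j\wedge1)},\qquad\phi_\nu=\nu^{-2/(2+p)} .
\]
Then $\phi_\nu$ is the rate of \cite{SH} for $\nu$ independent observations.

Let $\cD(s,L)$ be the set of ReLU networks $\X\to\R^m$ with at most $L$ hidden layers and at most $s$ nonzero weights and shifts, all in $[-1,1]$. We use two facts from \cite{SH}. First (Lemma 5 there, after removing inactive units), the uniform covering numbers satisfy
\begin{equation}\label{D1}
\log\mathcal N(u,\cD(s,L))\le Cs\{L\log s+\log(1/u)\}\qquad(s,L\ge2,\ u\le1).
\end{equation}
Second (the proof of Theorem 1 there), for $f^*\in\cG$ and $\epsilon\le1/2$,
\begin{equation}\label{D2}
\|g-f^*\|_\infty\le\epsilon\quad\text{for some }g\in\cD\big(C\epsilon^{-p}\log(1/\epsilon),\,C\log(1/\epsilon)\big).
\end{equation}

Fix a sufficiently large constant $A$. Let $\cD_k=\cD(Ak2^{kp},Ak)$ and $k_*=\lceil\log_2\phi_\nu^{-1/2}\rceil$, and write $[\,\cdot\,]_r$ for coordinatewise truncation to $[-r,r]$. The {\it ordinary} and the {\it graded} network classes are
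\[
\fF^{\rm o}=\big\{[g]_F:\ g\in\cD_{k_*}\big\},\qquad
\fF^{\rm g}=\bigg\{\Big[\sum_{k=1}^{k_*}[g_k]_{3F2^{-k}}\Big]_F:\ g_k\in\cD_k\bigg\}.
\]
The first is the sparse class of \cite{SH,GMY}, sized for $\nu$ observations and with truncated output. In the second, larger subnetworks are allowed only smaller outputs. Both consist of ReLU networks of depth $O(\log\nu)$ with $O(\nu\phi_\nu\log\nu)$ nonzero weights. We call an estimator an {\it approximate minimizer} if, for a fixed constant $C_0$,
\[
\Delta_T\le C_0\,\phi_\nu(\log\nu)^3 .
\]

\begin{theorem}\label{dl}
Assume (\ref{comp}), {\rm[A1]--[A3]} and $f^*\in\cG$.
\begin{description}
\item[(i)] Every approximate minimizer in $\fF^{\rm o}$ satisfies
\[
R_T\le C(\log\nu)^3\big\{\phi_\nu+\nu\phi_\nu M_T^{-1}(\log eM_T)^\iota\big\}.
\]
\item[(ii)] Every approximate minimizer in $\fF^{\rm g}$ satisfies
\[
R_T\le C\big\{\phi_\nu(\log\nu)^3+M_T^{-\min\{1,2/p\}}(\log eM_T)^{4+\iota}\big\}.
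\]
\end{description}
Both statements remain true if $p$ is replaced throughout by a larger number.
\end{theorem}

Call $\cG$ {\it homogeneous of type $(\beta,\sft)$} if all $\beta_i=\beta\ge1$, all $t_i=\sft\in\{2,\dots,d\}$, $K\ge2$, $q\ge\lceil\log_2d\rceil+2$, and $d_i\ge(\sft+1)d$ for $1\le i\le q$. In this case $p=\sft/\beta$.

\begin{theorem}\label{dllow}
Assume {\rm[B]} with $dH>1$.
\begin{description}
\item[(i)] In the setting of Theorem \ref{dl}, and for a suitable $C_0$, there is an estimator in $\fF^{\rm o}$ which, for every $f^*\in\cG$, is an approximate minimizer and satisfies
\[
R_T\ge c\min\{1,\nu\phi_\nu/M_T\}.
\]
\item[(ii)] If $\cG$ is homogeneous of type $(\beta,\sft)$, then
\[
\fM(\cG)\ge c\big(\phi_\nu+M_T^{-\varsigma}\big),\qquad
\varsigma=\min\Big\{\frac2p+\frac{4\beta(\beta-1)}d,\ 1+\frac{2\beta^2}d\Big\}.
\]
\item[(iii)] If $\cG$ is homogeneous of type $(1,\sft)$ with $\sft\ge3$, then
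\[
\fM(\cG)\asymp(nT)^{-2/(2+\sft)}+M_T^{-2/\sft}.
\]
For $\sft=2$ the same holds up to a power of $\log T$ in the second term.
\end{description}
\end{theorem}

\begin{remark}
(i) For OU covariates the second term in Theorem \ref{dllow}(iii) is $T^{-2d/\{\sft(d-2)\}}$. The exponent depends on the ambient dimension, although every component function has only $\sft$ arguments. This does not occur with independent observations.

(ii) Up to logarithms, ordinary networks are guaranteed the rate $\phi_\nu$ for $\nu\le M_T$, and graded networks for $\nu\le M_T^{1+\min\{p/2,2/p\}}$. For Lipschitz compositions, graded networks are minimax up to logarithms for all $n$ and $T$. Theorem \ref{dllow}(i) limits what a small training loss can guarantee. It does not describe the output of a particular optimizer.

(iii) For $\beta>1$ the exponents of $M_T$ in Theorems \ref{dl}(ii) and \ref{dllow}(ii) differ by at most $4\beta^2/d$. We have not determined the exact exponent for these smoother compositions.
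\end{remark}

\section{One-step and two-step estimation in the marked ratio model}\label{s4}

Consider the design of the simulation study in \cite{GMY}, with the intensities multiplied by $n$:
\[
\lambda^{i,k}(t)=n\,\lambda_0(t)\,\lambda^i(X_t)\,p_i^k(Y_t),\qquad\sum_kp_i^k=1 .
\]
Here $(X,Y)$ is an OU process with independent coordinates, $X$ has dimension two and $Y$ has dimension one. Assume [A3], and let the $\lambda^i$ lie between two positive constants. Suppose that $\log(\lambda^i/\lambda^0)$ and $\log(p_i^k/p_i^0)$ lie in H\"older balls of order $\beta\ge1$ on the unit cubes. The target on $[0,1]^3$ is
\begin{equation}\label{logit}
f^*_{i,k}(x,y)=\log\frac{\lambda^i(x)}{\lambda^0(x)}+\log p_i^k(y)-\log p_0^0(y).
\end{equation}
It belongs to a homogeneous class $\cG$ of type $(\beta,2)$ with $K$ large. Hence $p=2/\beta$ and $\phi_\nu=\nu^{-\beta/(\beta+1)}$.

The one-step method fits one ratio model to $(N^{i,k})_{i,k}$ with input $(X,Y)$. The two-step method fits a ratio model to $(\sum_kN^{i,k})_i$ with input $X$ and, for each $i$, a ratio model to $(N^{i,k})_k$ with input $Y$. It then inserts the results in (\ref{logit}). In both methods, each fit is an approximate minimizer in an ordinary class with $p=2/\beta$.

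\begin{theorem}\label{marked}
{\rm(i)} Every two-step estimator satisfies $R_T\le C\phi_\nu(\log\nu)^3$ whenever $\nu\le e^{c\sqrt T}$.

{\rm(ii)} Every one-step estimator satisfies
\[
R_T\le C(\log\nu)^3\big\{\phi_\nu+\nu^{1/(\beta+1)}T^{-3}(\log T)^2\big\}.
\]
For a suitable $C_0$, some one-step estimator has $R_T\ge c\min\{1,\nu^{1/(\beta+1)}T^{-3}\}$ at every target (\ref{logit}).

{\rm(iii)} If $\beta=1$, then $\fM(\cG)\ge cT^{-3}$ for all $n$.
\end{theorem}

\begin{proof}
In the first step of the two-step method, the covariate is $X$ and $\kappa=1$. In the second, it is $Y$ and $\kappa=1/2$; the baseline is the unobserved random process $\lambda_0(t)\lambda^i(X_t)$, which satisfies [A3]. In both steps $M_T\ge e^{c\sqrt T}\ge\nu$, so Theorem \ref{dl}(i) bounds each risk by $C\phi_\nu(\log\nu)^3$. The right side of (\ref{logit}) is a Lipschitz function of the fitted log-ratios, which gives (i). For $(X,Y)$ we have $\kappa=3/2$, $M_T=T^3$ and $\iota=2$. Parts (ii) and (iii) follow from Theorems \ref{dl}(i) and \ref{dllow}.
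\end{proof}

Take $n=T^\alpha$. The two methods have the same guarantee, up to logarithms, for $\alpha\le2$. Their guarantees differ by a power of $T$ for $\alpha>2$, and the one-step method can be inconsistent for $\alpha\ge3\beta+2$. If $\beta=1$ and $\alpha>5$, no estimator attains the two-step rate uniformly over $\cG$. Knowledge of the marked structure then improves the minimax rate over knowledge of the compositional structure alone. The simulations of \cite{GMY} have $\alpha=0$. There the theorem agrees with the similar slopes that were observed, but it does not account for the constant factor between the two methods.

\section{Basic estimates and proof of Theorem \ref{main}}\label{s5}

\subsection{Preparations}

Functions on $\X$ are extended by zero. Let $J=\bigcup_{j\le T}J_j$ and
\[
\mu_T(\varphi)=\frac1T\int_J\varphi(X_t)\,dt,\qquad D_f=\Psi_T(f)-\Psi_T(f^*),\qquad S_f=n\int_0^TU_f(X_t)\lambda_0(t)\,dt .
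\]
The error along the path is controlled by a standard martingale argument; compare van de Geer \cite{vdG}.

\begin{lemma}\label{path}
We have
\begin{gather}
E\sup_{f\in\fF}\big(\tfrac12S_f-D_f\big)\le C\{\cH(\delta)+\nu\delta\},\label{p1}\\
E\,\mu_T(|\wh f-f^*|^2)\le C\{\Delta_T+\mathcal A_T+\cH(\delta)/\nu+\delta\}.\label{p2}
\end{gather}
\end{lemma}

\begin{proof}
Fix $f\in\mathbb A$. Let $\xi_t=1_\X(X_t)\{a(f(X_t))-a(f^*(X_t))\}$, and let $\widetilde N$ be the compensated process. Then $S_f-D_f=\int_0^T\xi\cdot d\widetilde N$. The variable
\[
\exp\Big[\theta\int_0^T\xi\cdot d\widetilde N-n\int_0^T\sum_i\big(e^{\theta\xi^i_t}-1-\theta\xi^i_t\big)\lambda^{*i}(X_t)\lambda_0(t)\,dt\Big]
\]
is the terminal value of a nonnegative local martingale starting at one. Since $|\xi_t|\le C|f-f^*|(X_t)$ is bounded, (\ref{comp}) gives $\sum_i(e^{\theta\xi^i_t}-1-\theta\xi^i_t)\lambda^{*i}(X_t)\le\theta U_f(X_t)/2$ for a small constant $\theta>0$. Hence $E\exp\{\theta(S_f/2-D_f)\}\le1$. By Jensen's inequality, the maximum of $S_f/2-D_f$ over the centers of a minimal $\delta$-cover has mean at most $\cH(\delta)/\theta$.

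Replacing $f$ by its center changes $S_f$ and $D_f$ by at most $C\delta(\sum_iN^i_T+n\int_0^T\lambda_0dt)$, whose mean is at most $C\nu\delta$. This proves (\ref{p1}). Finally, $ED_{\wh f}\le\nu(\Delta_T+\mathcal A_T)$ and $S_f\ge\gamma C_*^{-1}\nu\,\mu_T(|f-f^*|^2)$, which gives (\ref{p2}).
\end{proof}

\subsection{A large deviation estimate for the predictable occupation density}

The measure $\mu_T$ may be singular with respect to $\mu$. We replace the position at time $t$ by its conditional law given the past at time $t-\tau$, for a lag $\tau\in(0,1/2]$. Put
\[
\bL(y)=\int_J\pi_{t-\tau,t}(y)\,dt,\qquad B_\tau=\{y\in\X:\ \bL(y)<\gamma^2T/4\},\qquad\Gamma(\tau)=1+\int_\tau^1s^{-\kappa}ds .
\]
The random set $B_\tau$ is the poorly explored part of $\X$. It does not depend on the model $\fF$.

\begin{lemma}\label{occ}
For every measurable $Q\subset\X$,
\[
E\,\mu(B_\tau\cap Q)\le2\gamma^{-1}\mu(Q)\exp\Big(-\frac{\gamma^3T}{8\Gamma(\tau)}\Big).
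\]
\end{lemma}

\begin{proof}
Assume $\mu(Q)>0$. We work on $\Omega\times\X$ under $\mathbb P=P\otimes\mu(\cdot\mid Q)$, and write $\mathbb E_s$ for conditional expectation given $\cF_s$ and $y$. The tower property gives $\mathbb E_r\pi_{s,t}=\pi_{r,t}$ for $r\le s<t\le r+1$. Let $\bL_j=\int_{J_j}\pi_{t-\tau,t}\,dt$. Since $t-\tau\ge j-1$ on $J_j$,
\[
\overline\bL_j:=\mathbb E_{j-1}\bL_j=\int_{J_j}\pi_{j-1,t}\,dt\ge\gamma1_{G_j}.
\]
For $s<t$ in $J_j$, [A1] gives $\mathbb E_{s-\tau}\pi_{t-\tau,t}=\pi_{s-\tau,t}\le\gamma^{-1}(t-s+\tau)^{-\kappa}$. Therefore
\[
\mathbb E_{j-1}\bL_j^2=2\,\mathbb E_{j-1}\int_{J_j}\pi_{s-\tau,s}\int_s^j\pi_{s-\tau,t}\,dt\,ds\le2\gamma^{-1}\Gamma(\tau)\overline\bL_j .
\]
Take $\theta=\gamma/(2\Gamma(\tau))$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
\[
\mathbb E_{j-1}e^{-\theta\bL_j}\le1-\theta\overline\bL_j/2\le e^{-\theta\overline\bL_j/2}.
\]
Thus $\exp\{\theta\sum_{j\le T}(\overline\bL_j/2-\bL_j)\}$ has mean at most one. If $\sum_j1_{G_j}\ge\gamma T$ and $\bL<\gamma^2T/4$, the sum in the exponent exceeds $\gamma^2T/4$. Markov's inequality and [A2] yield
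\[
\mathbb P[\bL<\gamma^2T/4]\le e^{-\theta\gamma^2T/4}+\gamma^{-1}e^{-\gamma T},
\]
which implies the assertion.
\end{proof}

\subsection{Comparison of $\mu$ and $\mu_T$}

Let $C_1=8/\gamma^2$. The next lemma shows that, outside $B_\tau$, the path has the lower deviations of $T/\tau$ independent points.

\begin{lemma}\label{expo}
For every measurable $\varphi:\X\to[0,1]$ and $x>0$,
\[
P\big[\mu(\varphi1_{B_\tau^c})-C_1\mu_T(\varphi)>x\big]\le\exp\Big(-\frac{Tx}{C_1\tau}\Big).
\]
\end{lemma}

\begin{proof}
Let $\zeta_t=\frac12\mu(\varphi\pi_{t-\tau,t})-\varphi(X_t)$ for $t\in J$, and $\zeta_t=0$ otherwise. As $e^{-x}\le1-x/2$ on $[0,1]$, we have $E[e^{\zeta_t}\mid\cF_{t-\tau}]\le1$ for $t\in J$. Successive conditioning gives $E\exp\sum_k\zeta_{s+k\tau}\le1$ for each $s\in[0,\tau)$. By Jensen's inequality in $s$,
\[
E\exp\Big(\frac1\tau\int_J\zeta_t\,dt\Big)\le\frac1\tau\int_0^\tau E\exp\Big(\sum_k\zeta_{s+k\tau}\Big)ds\le1 .
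\]
Moreover,
\[
\int_J\zeta_t\,dt=\tfrac12\mu(\varphi\bL)-T\mu_T(\varphi)\ge\frac T{C_1}\big\{\mu(\varphi1_{B_\tau^c})-C_1\mu_T(\varphi)\big\}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{finite}
Let $\Phi$ be a finite family of measurable functions $\X\to[0,1]$ with $1+\log\#\Phi\le z$. If $c_0$ is small enough, then
\[
E\max_{\varphi\in\Phi}\{\mu(\varphi)-C_1\mu_T(\varphi)\}_+\le C\rho_T(z).
\]
\end{lemma}

\begin{proof}
We have $\mu(\varphi)\le\mu(\varphi1_{B_\tau^c})+\mu(B_\tau)$. Apply a union bound in Lemma \ref{expo}, integrate over $x$, and use Lemma \ref{occ} with $Q=\X$. For every $\tau\in(0,1/2]$, the expectation is at most
\begin{equation}\label{trade}
C_1z\tau/T+C\exp\{-cT/\Gamma(\tau)\}.
\end{equation}
It is also at most one. If $\kappa<1$, then $\Gamma$ is bounded, and we let $\tau\downarrow0$. If $\kappa=1$, we take $\tau=e^{-\sqrt T}$, for which $\Gamma(\tau)=1+\sqrt T$.

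Let $\kappa>1$. We may assume $z\le M_T$. The second term of (\ref{trade}) is at most $C\exp(-c'T\tau^{\kappa-1})$ for a constant $c'>0$. Choose $\tau$ with $c'T\tau^{\kappa-1}=\log(eM_T/z)$. Since $z\ge1$, we have $\tau\le1/2$ for $T$ larger than a constant, and (\ref{trade}) is at most $C(z/M_T)\{\log(eM_T/z)\}^{1/(\kappa-1)}$. For the remaining $T$, $\rho_T(z)$ is bounded away from zero.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We may assume $\cH(\delta)<\infty$. Write $e=|\wh f-f^*|\le2F$. Fix $u\in[\delta,F]$, and let $(f_l)$ be the centers of a minimal $u$-cover of $\fF$. If $\|\wh f-f_l\|_\infty\le u$, then
\[
\{e>4u\}\subset\{|f_l-f^*|>3u\}\subset\{e>2u\}.
\]
Lemma \ref{finite}, applied to the indicators of the middle sets, gives
\[
E\mu(e>4u)\le C_1E\mu_T(e>2u)+C\rho_T(\cH(u)).
\]
Now $\mu(e^2)=32\int_0^Fu\,\mu(e>4u)\,du$ and $\mu_T(e^2)=8\int_0^Fu\,\mu_T(e>2u)\,du$. Hence
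\[
R_T\le16\delta^2+4C_1E\mu_T(e^2)+C\int_\delta^Fu\,\rho_T(\cH(u))\,du .
\]
Together with (\ref{p2}), this is (\ref{oracle}). \qed

\subsection{Verification of Example \ref{gauss}}\label{verif}

Given $\cF_s$, the coordinates of $X_t$ are independent Gaussian variables. Their variances are $\int_0^{t-s}\mathsf k_i^2\ge c(t-s)^{2H_i}$ for $t-s\le1$. This gives [A1].

For $t\in J_j$, let $\overline X_t=E[X_t\mid\cF_{j-1}]$. Then $\overline X$ is a centered Gaussian element of $L^2(J;\R^d)$. Its covariance operator has trace at most $CT$. Its operator norm is at most $\max_i\|\mathsf k_i\|_{L^1}^2$ by Young's inequality, because the kernel representing $\overline X^i$ is dominated by $\mathsf k_i(t-s)$. Diagonalization gives $E\exp(c\int_J|\overline X_t|^2dt)\le e^{CT}$.

Let $G_j=\{\int_{J_j}|\overline X_t|^2dt\le r\}$. For large $r$, the probability that more than $T/2$ of these events fail is at most $e^{CT-crT/2}\le e^{-T}$. On $G_j$ we have $|\overline X_t|^2\le2r/\vartheta$ on at least half of $J_j$. The conditional variances lie between two positive constants on $J_j$, so $\pi_{j-1,t}\ge c$ on $\X$ for those $t$. This gives [A2]. \qed

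\section{Proofs of the minimax and network bounds}\label{s6}

\subsection{Two lemmas for lower bounds}

\begin{lemma}\label{hit}
Assume {\rm[B]}. A closed cube $Q\subset\X$ of side $h$ is visited during $[j-1,j]$ with probability at most $Ch^{d-1/H}$. For the OU process and $j\ge2$, the same bound holds conditionally on $\cF_{j-2}$. In particular, if $dH>1$ and $h^d\le c/M_T$ with $c$ small, then $Q$ is missed during $[0,T]$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
The bounds $\mathsf k_i(s)\le Cs^{H-1/2}$ and $|\mathsf k_i'(s)|\le Cs^{H-3/2}$ give $E|X_t-X_s|^2\le C|t-s|^{2H}$. On an interval $I=[t_0,t_0+ch^{1/H}]$, write $X^i_t=r_i(t)X^i_{t_0}+Y^i_t$, where $r_i(t)$ is the correlation of $X^i_t$ and $X^i_{t_0}$. Then $Y$ is independent of $X_{t_0}$, and $0\le1-r_i\le h^2/2$ if $c$ is small.

We have $Y_{t_0}=0$, and the increments of $Y$ have no larger variance than those of $X$. Dudley's bound and Gaussian concentration give $E\sup_I|Y|^d\le Ch^d$. If $X$ visits $Q$ during $I$, then $X_{t_0}$ is within $2(h+\sup_I|Y|)$ of the center of $Q$. Since $X_{t_0}$ has a bounded density, this has probability at most $Ch^d$. A unit interval is covered by $Ch^{-1/H}$ such intervals.

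For the OU process, $Y$ is independent of $\cF_{t_0}$, and $X_{t_0}$ has a bounded density given $\cF_{j-2}$ when $t_0\ge j-1$. So the same argument applies conditionally. The last assertion follows from $Th^{d-1/H}=(M_Th^d)^{1-1/\kappa}$.
\end{proof}

Below, a scalar function is identified with the vector function whose other components vanish.

\begin{lemma}\label{assouad}
Let $\psi_l:\X\to[0,1]$ vanish outside disjoint sets $Q_l$, $l=1,\dots,k$. Suppose that $f_\omega=\epsilon\sum_l\omega_l\psi_l\in\cG$ for all $\omega\in\{0,1\}^k$. Then
\[
\fM(\cG)\ge\frac{\epsilon^2}4\sum_l\mu(\psi_l^2)\max\Big\{P[X\text{ misses }Q_l\text{ during }[0,T]],\ 1-C\big(\nu\epsilon^2\mu(Q_l)\big)^{1/2}\Big\}.
\]
\end{lemma}

\begin{proof}
This is Assouad's argument. Let $\omega$ and $\omega'$ differ only in coordinate $l$, and let $\mathrm{TV}$ be the total variation distance between the two laws of the data. The average of the two risks on $Q_l$ is at least $\epsilon^2\mu(\psi_l^2)(1-\mathrm{TV})/4$. The laws coincide on the event that $X$ misses $Q_l$. Their Kullback--Leibler divergence is at most
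\[
Cn\epsilon^2\int_0^TP[X_t\in Q_l]\lambda_0(t)\,dt\le C\nu\epsilon^2\mu(Q_l).
\]
Apply Pinsker's inequality, average over $\omega$, and sum over $l$.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

Let $x=z/M_T$ and $\ell=\log(1/x)\le3\log T$. Divide $\X$ into cubes of side $h$, where $u:=Th^{d-2}\in[c_1\ell/2,c_1\ell]$ and $c_1$ is chosen below. This is possible for large $T$, and $u\ge1$ when $x$ is small. Let $V_j$ be the number of closed cubes missed during $[0,j]$. For $j\le0$ we count all cubes as missed.

Let $d_j$ be the fraction of the cubes counted by $V_{j-2}$ that are visited during $[j-1,j]$, with $d_j=0$ if $V_{j-2}=0$. Lemma \ref{hit} gives $Ed_j\le Ch^{d-2}$. Thus $\sum_{j\le T}d_j\le C_2u$ with probability at least $3/4$, for a constant $C_2$. Put $c_1=1/(36C_2)$ and $v=e^{-4C_2u}$, so that $v\ge x^{1/9}\ge T^{-1/3}$.

Let $Z_j$ be the number of cubes visited during $[j-1,j]$. During an interval of length $h^2$, the path visits at most $C(1+\mathrm{osc}(X)/h)^d$ cubes, where $\mathrm{osc}(X)$ is its oscillation on that interval. This variable has a bounded second moment, so $EZ_j^2\le Ch^{-4}$. For large $T$,
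\[
P\big[\max_{j\le T}Z_j>vh^{-d}/4\big]\le\frac{Cu^2}{Tv^2}\le\frac14 .
\]

Suppose that $\sum_jd_j\le C_2u$ and $\max_jZ_j\le vh^{-d}/4$. We claim that
\[
V_j\ge V_{j-1}/2,\qquad V_j\ge h^{-d}\exp\Big(-4\sum_{1\le i\le j}d_i\Big)\ge vh^{-d}\qquad(j\le T).
\]
If this holds before $j$, then $d_j\le Z_j/V_{j-2}\le1/4$, and
\[
V_j\ge V_{j-1}-d_jV_{j-2}\ge(1-2d_j)V_{j-1}\ge\max\{1/2,e^{-4d_j}\}V_{j-1}.
\]
The claim follows by induction. Hence $P[V_T\ge x^{1/9}h^{-d}]\ge1/2$.

Let $k=\lfloor z/(4\ell)\rfloor\ge1$, and let $\fF$ consist of the indicators of unions of at most $k$ cubes. Since $h^d=u^{d/(d-2)}/M_T$, for small $x$ we have
\[
kh^d\asymp x\,\ell^{2/(d-2)}\asymp\rho_T(z),\qquad kh^d\le x^{1/9},\qquad\log\#\fF\le k\log\frac{e}{kh^d}\le2k\ell\le\frac z2 .
\]
Let $\wh f$ be the indicator of the first $k$ missed cubes if there are that many, and zero otherwise. Then $R_T\ge kh^d/2$. Also $D_{\wh f}=0$, so (\ref{p1}) with $\delta\downarrow0$ gives $\Delta_T\le Cz/\nu$. \qed

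\subsection{Proof of Theorem \ref{holder}}

For smooth functions we need a local version of the comparison in Section \ref{s5}.

\begin{lemma}\label{local}
Assume {\rm[A1]} and {\rm[A2]} with $\kappa>1$, $\X=[0,1]^d$ and Lebesgue measure. There is a random variable $\Xi$ with $E\,\Xi\le CM_T^{-2\beta/d}$ such that
\[
\mu(g^2)\le C\mu_T(g^2)+\Xi\qquad\text{for all }g\in C^\beta(2K).
\]
\end{lemma}

\begin{proof}
Let $Q$ be a dyadic cube of side $h$. Consider the polynomials $\mathsf P$ of degree less than $\beta$ with $\sup_Q|\mathsf P|=1$. By equivalence of norms and scaling, they satisfy $\mu(\mathsf P^21_Q)\ge5\eta\mu(Q)$, and they have a finite uniform $\eta/2$-net $(\mathsf P_l)$ of such polynomials. Neither $\eta>0$ nor the size of the net depends on $Q$. The functions $\varphi_l=(|\mathsf P_l|-\eta)_+^21_Q$ satisfy $\mu(\varphi_l)\ge3\eta\mu(Q)$.

Call $Q$ good if $C_1\mu_T(\varphi_l)\ge\eta\mu(Q)$ for all $l$. If $Q$ is not good, then either $\mu(B_\tau\cap Q)>\eta\mu(Q)$, or the event in Lemma \ref{expo} occurs for some $\varphi_l$ with $x=\eta\mu(Q)$. With $\tau=\mu(Q)^{1/\kappa}/2$, Lemmas \ref{occ} and \ref{expo} give
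\begin{equation}\label{bad}
P[Q\text{ is not good}]\le C\exp\{-c(M_Th^d)^{1-1/\kappa}\}.
\end{equation}

Let $Q$ be good and $g\in C^\beta(2K)$. A Taylor polynomial $\mathsf P$ satisfies $|g-\mathsf P|\le C_3h^\beta$ on $Q$. Put $S=\sup_Q|\mathsf P|$. If $S<2C_3h^\beta/\eta$, then $|g|\le Ch^\beta$ on $Q$. Otherwise $|g/S-\mathsf P_l|\le\eta$ on $Q$ for some $l$, and so $S^2\varphi_l\le g^2\le4S^2$ on $Q$. In both cases
\begin{equation}\label{cube}
\mu(g^21_Q)\le C\mu_T(g^21_Q)+Ch^{2\beta}\mu(Q).
\end{equation}

If $\X$ is not good, take $\Xi=4K^2$; this has probability at most $Ce^{-cT}$. Otherwise fix a dyadic $h_0\asymp M_T^{-1/d}$. Starting from $\X$, split a cube whenever its side exceeds $h_0$ and all its children are good. This gives a partition into good cubes, each of which has side $h_0$ or has a child that is not good. Sum (\ref{cube}) over the partition, and let $\Xi$ be the sum of the last terms. By (\ref{bad}),
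\[
E\,\Xi\le Ce^{-cT}+Ch_0^{2\beta}\sum_{i\ge0}2^{2\beta i}\exp\{-c2^{id(1-1/\kappa)}\}\le CM_T^{-2\beta/d}.\qedhere
\]
\end{proof}

{\it Upper bounds.} Let $\epsilon=\nu^{-\beta/(2\beta+d)}$. The H\"older ball has uniform entropy $O(u^{-d/\beta})$. Let $\wh f$ minimize $\Psi_T$ over an $\epsilon$-net contained in the ball, with log-cardinality $O(\epsilon^{-d/\beta})$. Letting $\delta\downarrow0$ in (\ref{p2}) gives $E\mu_T(|\wh f-f^*|^2)\le C\epsilon^2$. Lemma \ref{local}, applied to each component, proves the upper bound in (i). In (ii) we have $\kappa=d/2\le1$, and Theorem \ref{main} gives
\[
R_T\le C\epsilon^2+C\int_0^Fu\min\{1,u^{-d/\beta}/M_T\}\,du\le C\epsilon^2+CM_T^{-c}.
\]

{\it Lower bounds.} Apply Lemma \ref{assouad} to smooth bumps of height $\epsilon=ch^\beta$, supported in the interiors of the cubes of a grid of side $h$. It gives $\fM\ge ch^{2\beta}$ if $\nu h^{2\beta+d}\le c$. When $dH>1$, Lemma \ref{hit} gives the same bound if $h^d\le c/M_T$. This proves (i) and the first term of the lower bound in (ii).

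For the second term, use one bump on a cube $Q$ of side $h$. Then $\fM\ge ch^{2\beta+d}P[X\text{ misses }Q]$. The OU process is reversible for its invariant law $\varpi$, with Dirichlet form $\mathcal E(\varphi)\le C\int|\nabla\varphi|^2d\varpi$. Let $P^Q_t$ be its semigroup killed on $Q$, and let $\varphi:\R^d\to[0,1]$ be Lipschitz and vanish on $Q$. The spectral theorem and Jensen's inequality give
\[
P[X\text{ misses }Q]\ge\langle\varphi,P^Q_T\varphi\rangle_\varpi\ge\varpi(\varphi^2)\exp\{-T\mathcal E(\varphi)/\varpi(\varphi^2)\}.
\]
For $d=1$, take $Q=\X$ and $\varphi=1\wedge\mathrm{dist}(\cdot,\X)$. For $d=2$, take $h=e^{-\sqrt T}$ and $\varphi(x)=1\wedge T^{-1/2}\log_+(\|x-x_Q\|_2/h)$, where $x_Q$ is the center of $Q$. Then $\varpi(\varphi^2)\ge c$, and $T\mathcal E(\varphi)\le CT^{1/d}$ in both cases. \qed

\subsection{Proof of Theorem \ref{dl}}

We apply Theorem \ref{main} with $\delta=1/\nu$. For $\fF^{\rm o}$, (\ref{D2}) gives $\mathcal A_T\le C\phi_\nu$, and (\ref{D1}) gives $\cH(\delta)\le C\nu\phi_\nu(\log\nu)^3$. Part (i) follows from (\ref{rho}).

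For $\fF^{\rm g}$, use (\ref{D2}) to choose networks $f_k$ with $\|f_k-f^*\|_\infty\le F2^{-k}$, where $f_0=0$. If $A$ is large, $g_k=f_k-f_{k-1}$ belongs to $\cD_k$. Since $|g_k|\le3F2^{-k}$, we have $[f_{k_*}]_F\in\fF^{\rm g}$, and so $\mathcal A_T\le C\phi_\nu$.

Given $u\le F$, let $k(u)$ be the least integer with $3F2^{-k(u)}\le u/2$. The summands with $k>k(u)$ contribute at most $u/2$ in total. Cover each remaining $\cD_k$ with accuracy $u2^{-k-1}$. By (\ref{D1}),
\[
\cH(u)\le1+C\sum_{k\le k(u)\wedge k_*}k2^{kp}\{k^2+\log(eF/u)\}\le C(u\vee\phi_\nu^{1/2})^{-p}\log^3(eF/u).
\]
Hence $\cH(\delta)/\nu\le C\phi_\nu(\log\nu)^3$. Split the integral in (\ref{oracle}) at $u_0=M_T^{-1/p}$. By (\ref{rho}), it is at most
\[
u_0^2+CM_T^{-1}(\log eM_T)^{3+\iota}\int_{u_0}^Fu^{1-p}du\le CM_T^{-\min\{1,2/p\}}(\log eM_T)^{4+\iota}.
\]
This proves (ii). The class $\cG$ entered only through (\ref{D2}), which remains true when $p$ is increased. \qed

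\subsection{Proof of Theorem \ref{dllow}}

{\it Part (i).} Consider the ordinary class with a constant $A_0$ in place of $A$, large enough for (\ref{D2}). Let $\wh f_0$ minimize $\Psi_T$ over a finite $1/\nu$-net contained in that class. Then $ED_{\wh f_0}\le C\nu\phi_\nu$.

Divide $\X$ into cubes of side $h\le1/2$ with $h^d\asymp1/M_T$, small enough for Lemma \ref{hit}. With probability at least $1/2$, at least half of the cubes are missed. On that event, let $x_1,\dots,x_k$ be the centers of the first $k=\min\{\lceil\nu\phi_\nu\rceil,\lfloor h^{-d}/2\rfloor\}$ missed cubes, and put
\[
\psi(x)=\frac{8F}h\sum_{l\le k}\Big(\frac h2-\|x-x_l\|_1\Big)_+ .
\]
Off that event put $\psi=0$. Define $\wh f=[\wh f_0+\psi]_F$.

Each summand of $\psi$ needs $O(d)$ weights in $[-1,1]$. The factor $8F/h$ is obtained by repeated doubling, with $O(\log T)=O(k_*)$ layers and weights. Hence $\wh f\in\fF^{\rm o}$ if $A$ is large. Along the path $\wh f=\wh f_0$, so (\ref{p1}) gives
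\[
\nu\Delta_T=ED_{\wh f_0}+E\sup_{f\in\fF^{\rm o}}(-D_f)\le C\nu\phi_\nu(\log\nu)^3 .
\]
Where $\|x-x_l\|_1\le h/4$, the first component of $\wh f$ equals $F\ge K+1$. Thus $R_T\ge ckh^d$, as asserted.

\medskip
{\it Part (ii).} The bound $c\phi_\nu$ follows from Lemma \ref{assouad}, applied to bumps in the first $\sft$ coordinates with side $h\asymp\nu^{-1/(2\beta+\sft)}$ and height $ch^\beta$. For the other term, we encode about $M_T$ small cubes of $\X$ as distinct points of a grid in $\R^{\sft}$. Let $\eta>0$ be a small constant and $\sfb\ge2$ an integer.

The interval $[0,1]$ has level $0$. Cut each interval of level $i-1$ into $\sfb$ equal parts. Their closed middle thirds are the intervals of level $i$, and they receive the digits $0,\dots,\sfb-1$ from left to right. For $1\le i\le\sft$ there is a smooth $e_i:[0,1]\to[0,\sfb]$ which equals the digit on each interval of level $i$ and satisfies $\|e_i\|_{C^\beta}\le C\sfb^{i\beta}$. Indeed, let $e_i$ climb by unit steps of width of order $\sfb^{-i}$ inside each interval of level $i-1$. Let it return to zero in the following gap, whose width is at least $c\,\sfb^{1-i}$. Its derivatives of order $r\ge1$ are then $O(\sfb^{ir})$.

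A {\it cell} is a product of $d$ intervals of level $\sft$. There are $\sfb^{\sft d}$ cells, of total volume $3^{-\sft d}$. By Lemma \ref{hit} we can choose $\sfb$ with $\sfb^{\sft d}\asymp M_T$ such that each cell is missed with probability at least $3/4$.

Number the pairs $(i,j)$, $i\le\sft$, $j\le d$, by $r(i,j)=(i-1)d+j$. For $l=1,\dots,\sft$, put
\[
Z_l(x)=\eta\,\sfb^{-\sft(\beta-1)}\sum_{(i,j):\ r(i,j)\equiv l\ (\mathrm{mod}\ \sft)}\sfb^{-\lceil r(i,j)/\sft\rceil}e_i(x_j).
\]
Since $d\ge\sft$, we have $\lceil r(i,j)/\sft\rceil\ge i$. Each summand, with its prefactor, therefore has $C^\beta$ norm at most $C\eta$. In each $Z_l$ the exponents $\lceil r/\sft\rceil$ take each value $1,\dots,d$ once. By uniqueness of expansions in base $\sfb$, the map $Z=(Z_l)$ sends the cells $Q$ to distinct points $Z_Q$ of $\epsilon_1\mathbb Z^{\sft}$, where $\epsilon_1=\eta\,\sfb^{-d-\sft(\beta-1)}$.

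Let $\zeta:\R^{\sft}\to[0,1]$ be smooth and supported in $(-1/2,1/2)^{\sft}$, with $\zeta(0)=1$. For $\omega_Q\in\{0,1\}$, the function
\[
g_\omega(z)=\eta\,\epsilon_1^\beta\sum_Q\omega_Q\,\zeta\big((z-Z_Q)/\epsilon_1\big)
\]
has $C^\beta$ norm at most $C\eta$.

Between the cells, $Z$ can pass through the supports of these bumps, so the path could reveal $\omega$ there. We prevent this with a cutoff. Let $\chi:[0,1]\to[0,1]$ vanish outside the intervals of level $\sft$ and equal one on their middle thirds, with $\|\chi\|_{C^\beta}\le C\sfb^{\sft\beta}$. Put
\[
\epsilon_2=\eta\,\sfb^{-\sft\beta},\qquad w(x)=\epsilon_2\sum_{j\le d}\chi(x_j),\qquad\Theta(u,v)=\eta\,\epsilon_2^\beta\,\chi_1(u/\epsilon_2)\,\chi_2(v/\epsilon_2).
\]
Here $\chi_1$ and $\chi_2$ are fixed smooth functions with compact support, $\chi_1(s)=s$ on $[0,1]$, $0\le\chi_2\le1$, $\chi_2=0$ on $(-\infty,d-1]$ and $\chi_2(d)=1$. Then $\|\Theta\|_{C^\beta}\le C\eta$. We have $0\le g_\omega\le\epsilon_2$ everywhere, and $w\le(d-1)\epsilon_2$ outside the cells. Therefore
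\[
f_\omega:=\Theta(g_\omega(Z),w)=\epsilon\sum_Q\omega_Q\psi_Q,\qquad\psi_Q=1_Q\,\chi_2(w/\epsilon_2),\qquad\epsilon=\eta^2\epsilon_2^{\beta-1}\epsilon_1^\beta .
\]

For small $\eta$, $f_\omega$ belongs to $\cG$. The first layer computes the $(\sft+1)d$ univariate summands of $Z$ and $w$, multiplied by $2^{\lceil\log_2d\rceil}$. The next $\lceil\log_2d\rceil$ layers take pairwise averages, halving any unpaired term. Two further layers apply $(g_\omega,\mathrm{id})$ and $\Theta$. Identity layers and zero components fill the remaining places.

Each $\psi_Q$ equals one on a fraction $3^{-d}$ of $Q$. Lemma \ref{assouad} now gives
\[
\fM(\cG)\ge c\epsilon^2\asymp\sfb^{-2d\beta-4\sft\beta(\beta-1)}\asymp M_T^{-2\beta/\sft-4\beta(\beta-1)/d}.
\]

Finally, repeat the cutoff construction with a single interval of length $h\asymp M_T^{-1/d}$, small enough for Lemma \ref{hit}, and with $\epsilon_2=\eta h^\beta$. The function $\Theta(\epsilon_2,w)\in\cG$ is a bump of height of order $h^{\beta^2}$ on one cube of side $h$. Lemma \ref{assouad} gives $\fM(\cG)\ge ch^{2\beta^2+d}\asymp M_T^{-1-2\beta^2/d}$.

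\medskip
{\it Part (iii).} For $\beta=1$ we have $\varsigma=2/\sft$, so the lower bound follows from (ii). Covering each Lipschitz component separately shows that $\cG$ has uniform entropy $O(u^{-\sft})$. Minimize $\Psi_T$ over a minimal $\phi_\nu^{1/2}$-net contained in $\cG$, and let $\delta\downarrow0$ in Theorem \ref{main}. This gives
\[
R_T\le C\phi_\nu+C\int_0^Fu\,\rho_T(Cu^{-\sft})\,du .
\]
After the substitution $u=M_T^{-1/\sft}v$, the integral is at most
\[
CM_T^{-2/\sft}\Big\{1+\int_1^{FM_T^{1/\sft}}v^{1-\sft}(\log ev)^\iota\,dv\Big\}.
\]
The expression in braces is bounded if $\sft\ge3$, and is $O((\log T)^{1+\iota})$ if $\sft=2$. \qed

\end{document}
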